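# How Slow Must Slow Kill Be? A Speed Limit for Backward Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward elimination methods repeatedly refit a model and discard its smallest coefficients according to a cooling schedule. This paper determines how fast they can safely do so in Gaussian regression with far more predictors than observations. Every schedule that removes at most a fraction $(\log p)^{-1-\delta}$ per round retains the true support at an explicit sharp sample size $n^*$. The exponent is optimal: a schedule of speed $(\log p)^{-1+\delta}$ can discard almost all true variables with nearly $n^*\log^2p$ observations, even without noise. The cause is a feedback loop between selection and refitting. It makes geometric cooling nonmonotone in the number of rounds, with a sharp transition at $\log(p/n)/(2\log\log p)$ rounds, and it makes every fixed removal fraction suboptimal in order. Limiting the refit to two gradient steps, or using enough $\ell_2$-shrinkage, removes the speed limit.

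## I. Introduction

This paper concerns the rate at which predictors can be removed from a large regression without losing the relevant ones. Given $y\in\mathbb R^n$ and $X=[x_1,\ldots,x_p]\in\mathbb R^{n\times p}$, a backward method fits all predictors, discards those with small coefficients, and repeats on the rest. Examples include recursive feature elimination [3], iterative magnitude pruning [4], feature selection with annealing [2], and the slow kill method of She, Shen and Barbu [1]. The sequence of model sizes is called the cooling schedule. Halving the model, or removing 20% of it, in every round is customary.

She, Shen and Barbu advocate gradual cooling together with *squeezing*, the permanent deletion of discarded columns. They leave the theoretical choice of the schedule open. Moreover, their error bound [1, Corollary 1] is at least of order $|\beta^*|^2$ while the model has more than $n$ variables, which is when most deletions occur. Three questions about this stage remain.

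(a) Safety. How many observations ensure that no true variable is deleted?

(b) Speed. Does the schedule affect the answer, and what counts as slow?

(c) Control. Can shrinkage or limited refitting substitute for slowness?

We answer them for Gaussian designs.

- There is a speed limit of $(\log p)^{-1+o(1)}$ on the fraction removed per round. All schedules below it have the same sharp sample threshold. Slightly above it, the missing rate can tend to 100%.
- Geometric cooling works with few rounds and with very many rounds, but fails in a range between them. Every fixed removal fraction lies in that range.
- Slow kill with squeezing and one conservative gradient step per round attains the sharp threshold at any speed.

Section II describes the procedure and the source of its instability. Section III states the results and compares them with earlier work. Section IV summarizes. All proofs are in the appendix.

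*Notations and symbols.* Write $L=\log p$ and $\ell=\log\log p$. We use $|\cdot|$ for the Euclidean norm or cardinality, $\|\cdot\|$ for the spectral norm, and $X_A$ for the columns indexed by $A$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. Positive constants $c,C$ may change at each occurrence and may depend on the fixed parameters of the problem. Limits are taken as $p\to\infty$, and "w.h.p." means with probability tending to one. A quantity is *negligible* if it is $O(L^{-k})$ for every fixed $k$.

## II. Why Does Speed Matter?

### A. The procedure and a benchmark

Let $y=X\beta^*+\epsilon$, where $X$ has independent $N(0,1)$ entries and $\epsilon\sim N(0,\sigma^2I)$ is independent of $X$. The vector $\beta^*$ has $s$ nonzero entries of equal magnitude on a set $S$, and $0\le\sigma\le C|\beta^*|$. The target model size is $q$. Throughout,

$$
s=p^{a+o(1)},\qquad s\le n\le sp^{o(1)},\qquad q=p^{b+o(1)},\qquad 0<a<b<1 .
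$$

A *schedule* is a deterministic sequence of integers $p=q_0>\cdots>q_T=q$. Its removal fractions $f_t=1-q_{t+1}/q_t$ are assumed to be at least $L^{-C_0}$, for an arbitrary fixed $C_0\ge2$. Hence $T\le L^{C_0+1}$. Its *speed* is $\max_{t\ge1}f_t$. The first round is exempt, to allow a preliminary screening as in [1].

Start with $A_0=[p]$. Round $t$ fits the variables in $A_t$ and retains the $q_{t+1}$ with the largest absolute coefficients as $A_{t+1}$. As in [1], we assume that there are no ties. Except in Section III-C, we use the *exact refit*

$$
\hat\beta^{(t)}=X_{A_t}^T(X_{A_t}X_{A_t}^T+\eta_tI)^{-1}y,\qquad 0\le\eta_t\le L\sqrt{nq_t}, \tag{1}
$$

with deterministic $\eta_t$. This is slow kill with squeezing, started at zero, when each quantile is held until convergence. With $\eta_t=0$, it is iterative magnitude pruning of the minimum-norm interpolator.

Define

$$
n^*=2s\Big(1+\frac{\sigma^2}{|\beta^*|^2}\Big)\Big(\sqrt{\log(p/q)}+\sqrt{\log s}\Big)^2\asymp sL .
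$$

A procedure *has threshold* $n^*$ if, for every fixed $\delta>0$, the probability of $S\subset A_T$ tends to one when $n\ge(1+\delta)n^*$ and to zero when $n\le(1-\delta)n^*$. Marginal screening [5] has this threshold, by calculations like those in [6], [7].

### B. Feedback between selection and refitting

Choose coordinates in $\mathbb R^n$ whose first axis points along $y$, and write $x_j=(z_j,u_j)\in\mathbb R\times\mathbb R^{n-1}$. Block inversion shows that $\hat\beta_j^{(t)}$ is a common positive multiple of the *score*

$$
z_j-w_t\cdot u_j,\qquad w_t=\Big(\sum_{j\in A_t}u_ju_j^T+\eta_tI\Big)^{-1}\sum_{j\in A_t}z_ju_j . \tag{2}
$$

We call $w_t$ the *tilt*. A zero tilt gives marginal screening.

Let $\pi_t=q_t/p$, and define $\tau_t$ and $\lambda_t$ by

$$
2\bar\Phi(\tau_t)=\pi_t,\qquad \lambda_t=\tau_t\phi(\tau_t)/\bar\Phi(\tau_t)\asymp\log(p/q_t).
$$

For a unit vector $v$, a standard Gaussian $x$ conditioned on $|v\cdot x|>\tau_t$ has second moment $I+\lambda_tvv^T$. If $v$ is proportional to $(1,-w)$, regressing $z$ on $u$ under this law gives the new tilt

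$$
\Psi_t(w)=\frac{-\lambda_tw}{1+(1+\lambda_t)|w|^2}. \tag{3}
$$

Thus a refit reverses a small tilt and multiplies it by $\lambda_t$. This factor exceeds one once fewer than about 45% of the variables remain. Its product over five halvings is about 110.

This calculation is only a guide, since it ignores sampling error and all cuts but the last. Under slow cooling, earlier cuts turn out to restrain the oscillation. Under faster cooling, they can reinforce it.

## III. Control of Cooling Speed, Refitting, and $\ell_2$-Shrinkage

### A. The speed limit

**Theorem 1.** *Fix $\delta\in(0,1/4)$ and use exact refits.*

*(i) Every schedule of speed at most $L^{-1-\delta}$ has threshold $n^*$.*

*(ii) If $n\le sL^{3-3\delta}$, there is a schedule of speed at most $L^{-1+\delta}$, depending only on $n,p,s,q,\delta$, for which*

$$
|S\cap A_T|/s\longrightarrow0\quad\text{in probability}.
$$

By part (i), about $L^{2+\delta}$ rounds suffice for safe gradual cooling, with $\sum_tq_t\lesssim pL^{1+\delta}$. Part (ii) includes noiseless problems on which marginal screening succeeds with a large margin. It needs neither correlated predictors nor a model size close to $n$.

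The proof of (i) uses two Lyapunov functions, one for the roughness of the selection boundary and one for the tilt. In (ii), successive cuts press the surviving columns into an increasingly thin layer. The refit magnifies the thin direction, and the rejection region sweeps across the true variables.

**Remark 1 (Correlated designs).** With $\eta_t=0$, the fit (1) is unchanged when $X$ and $y$ are multiplied by the same invertible matrix. For $\sigma=0$ and $\eta_t=0$, Theorems 1 and 2 therefore hold for independent $N(0,\Omega)$ columns with any $\Omega\succ0$. Conditioning on the factors, this covers factor models with independent Gaussian loadings and factors of any number and strength.

### B. Geometric cooling: more rounds can hurt

The schedule in Theorem 1(ii) is specially constructed. The next theorem shows that the instability also affects the usual schedules.

**Theorem 2.** *Use exact refits with $q_t=\lceil p(q/p)^{t/T}\rceil$. Fix $\delta>0$ and put*

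$$
T^*=\frac{\log(p/n)}{2\log\log p}.
$$

*(i) If $T\le(1-\delta)T^*$ or $T\ge L^{2+\delta}$, the procedure has threshold $n^*$.*

*(ii) If $(1+\delta)T^*\le T\le L^{4/3}$ and $n\le sL^{2-\delta}\min(1,L/T)^3$, then w.h.p. at least $s^{1-o(1)}$ true variables are discarded.*

A fixed removal fraction corresponds to $T\asymp L$. Halving and 20% pruning therefore require at least $s(\log p)^{2-o(1)}$ observations, whereas slow cooling requires order $s\log p$.

### C. Damping the feedback

Slow kill need not refit to convergence. Starting from zero, let round $t$ apply $k_t\ge1$ steps of

$$
\beta\leftarrow\frac{\beta-\rho_t^{-1}X_{A_t}^T(X_{A_t}\beta-y)}{1+\eta_t/\rho_t},\qquad \rho_t\ge\|X_{A_t}\|^2,\quad\eta_t\ge0, \tag{4}
$$

to the retained coefficients, and then threshold and squeeze. The parameters may depend on the data through $y$ and $X_{A_t}X_{A_t}^T$. The case $k_t=1$ is the update in [1] with a conservative stepsize.

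**Theorem 3.** *Suppose that in every round either $k_t\le2$ or $\eta_t\ge\rho_t$. Then (4) has threshold $n^*$ for every schedule.*

**Remark 2 (Comparison with earlier work).** Couvreur and Bresler [9] analyze backward selection for designs of full column rank. Elesedy, Kanade and Teh [10] give sufficient conditions on the design for magnitude pruning in linear models. Dasgupta, Goldberg and Kosorok [11] prove consistency of a risk-based elimination method for kernel machines. The case $T=1$ of (1) is the screening method of Wang and Leng [8]. The analysis in [1] uses restricted isometry numbers and is informative for small models, so it complements ours. To our knowledge, none of these works gives a sharp threshold for repeated elimination with $p\gg n$, a critical speed, or the instability in (3).

## IV. Summary

Refitting on selected columns feeds selection errors back into the next round. In Gaussian regression, this imposes a speed limit of $(\log p)^{-1+o(1)}$ on backward elimination with exact refits. Slow cooling, incomplete refitting, and strong shrinkage each control the feedback. In this model they attain the threshold of marginal screening and do not improve on it.

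The results are asymptotic. They cover polylogarithmically many rounds and the screening stage $q\gg n$. Determining the speed limit to within a constant remains open, as does the behavior of geometric cooling with between $L^{4/3}$ and $L^2$ rounds.

## Appendix

### A. Preliminary lemmas

The symbols $P$ and $E$ refer to a fresh standard Gaussian $x=(z,u)$, with the data held fixed. Let $m_t$ be the largest absolute score removed in round $t$, and define

$$
H_0=\mathbb R^n,\qquad H_{t+1}=H_t\cap\{|z-w_t\cdot u|>m_t\}.
$$

A null variable $j\notin S$ belongs to $A_t$ exactly when $x_j\in H_t$. The null columns are independent of $y$, so they remain independent standard Gaussians in our coordinates.

We also use the *protected run*, in which $S$ is never removed and each round discards the required number of lowest-ranked null variables. It agrees with the actual run until some $j\in S$ has absolute score at most $m_t$. At that round the actual run loses a true variable. Lemmas 1 and 3 apply to both runs.

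**Lemma 1.** *W.h.p., the following holds for every set $B$ that is an intersection of at most $T+1$ sets of the form $\{|v\cdot x|>m\}$, or a difference of two such intersections:*

$$
\Big|\sum_{j\notin S}1_B(x_j)-pP(B)\Big|+\Big\|\sum_{j\notin S}x_jx_j^T1_B(x_j)-pE[xx^T;B]\Big\|\le L^C\big(\sqrt{npP(B)}+n\big). \tag{A.1}
$$

*Moreover, $\|X_S\|^2\le Cn$, and with $\xi_t=L^C\sqrt{n/q_t}\le p^{-c}$,*

$$
|P(H_t)/\pi_t-1|\le\xi_t,\qquad \big\|q_t^{-1}X_{A_t}X_{A_t}^T-E[xx^T\mid H_t]\big\|\le\xi_t. \tag{A.2}
$$

*For exact refits,*

$$
\big|E[(z-w_t\cdot u)u\mid H_t]\big|\le\xi_t(1+|w_t|). \tag{A.3}
$$

*Proof.* These sets, even after one further intersection, form a class of VC dimension at most $nL^C$. For $N\le p$ independent samples and a class of VC dimension $D$, the relative deviation inequality [13] bounds all count errors by $C(\sqrt{NP(B)DL}+DL)$ w.h.p. This gives the first term of (A.1).

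For a unit vector $v$, integrate the count bound for $B\cap\{(v\cdot x)^2>r\}$ over $0\le r\le2C_1L$. It remains to control the part above this truncation level. The Gaussian singular value bound and a union bound give $\|X_J\|^2\le C_1(n+|J|L)$ for all $J$, with $C_1$ large. For $J=\{j:(v\cdot x_j)^2>2C_1L\}$, this forces $|J|L\le n$. The omitted sum is thus at most $2C_1n$, and its population counterpart is $O(1)$.

The bound on $X_S$ follows from $s\le n$. Taking $B=H_t$ gives (A.2), and the normal equations in (2) give (A.3). ∎

We next describe the true columns. Put $\bar\beta=\beta_S^*/|\beta^*|$ and

$$
\mu^2=\frac{n}{s(1+\sigma^2/|\beta^*|^2)}\asymp n/s .
$$

The matrix $X_S(I-\bar\beta\bar\beta^T)$ is independent of $X_S\bar\beta$, $y$, and the null columns. Therefore, uniformly over $j\in S$,

$$
z_j=\operatorname{sign}(\beta_j^*)\hat\mu+N_j+O_{\mathbb P}(s^{-1/2}),\qquad \hat\mu=(1+o_{\mathbb P}(1))\mu, \tag{A.4}
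$$

where the $N_j$ are independent standard normals, independent of $\hat\mu$.

**Lemma 2.** *If the protected run satisfies $\max_{t<T}|w_t|=o(L^{-1/2})$ w.h.p., then the procedure has threshold $n^*$.*

*Proof.* Outside a set of $P$-probability $p^{-10}$, all $|w_t\cdot u|$ are $o(1)$. Hence (A.2) gives $\max_tm_t=\tau_T+o(1)$.

Multiply $X_S$ on the right by a uniformly random orthogonal matrix fixing $\bar\beta$. This preserves the law of the data, as well as $y$ and $X_SX_S^T$. It therefore preserves every tilt of the protected run. Given the original data, the component of $(w_t\cdot u_j)_{j\in S}$ orthogonal to $\bar\beta$ becomes uniform on a sphere of radius at most $C\sqrt n|w_t|$. The component along $\bar\beta$ has entries at most $C\sqrt{n/s}\,|w_t|$. Spherical concentration and a union bound yield, w.h.p.,

$$
\max_{t<T,\ j\in S}|w_t\cdot u_j|\le C\sqrt{nL/s}\,\max_{t<T}|w_t|=o(\mu).
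$$

Thus retention of $S$ is decided, up to $o(\mu)$, by comparing $\min_{j\in S}|z_j|$ with $\tau_T\sim\sqrt{2\log(p/q)}$. By (A.4), this minimum is $(\mu-\sqrt{2\log s})_++o_{\mathbb P}(\mu+\sqrt L)$. The comparison gives $n^*$. ∎

**Lemma 3.** *Work on the event of Lemma 1. Suppose $|w_i|\le L^{-5/4}\min_{k\le t}f_k$ for all $i\le t$. Then $H_{t+1}$ differs from $\{|z-w_t\cdot u|>m_t\}$ by a set of probability at most $p^{-9}$. For exact refits,*

$$
w_{t+1}=\Psi_{t+1}(w_t)+\zeta_{t+1}+O\big(p^{-c}(|w_t|+\sqrt{n/q_{t+1}})\big), \tag{A.5}
$$

*where $\zeta_t=q_t^{-1}\sum_{j\notin S}z_ju_j1_{\{|z_j|>\tau_t\}}$ satisfies $|\zeta_t|\le\xi_t$. Also $w_0=\zeta_0+O(p^{-c}\sqrt{n/p})$.*

*Proof.* The first claim is trivial for $t=0$. For $t\ge1$, let $\Delta=\tau_{t+1}-\tau_t\ge cf_t/(1+\tau_{t+1})$. By induction and (A.2),

$$
m_{t-1}=\tau_t\sqrt{1+|w_{t-1}|^2}+O(\xi_t)\le\tau_t+\Delta/4 .
$$

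Outside a set of probability $p^{-10}$,

$$
|(w_t-w_{t-1})\cdot u|\le\Delta/4. \tag{A.6}
$$

There, passing a new cut with threshold $m\ge\tau_t+\Delta/2$ implies passing the previous cut. At $m=\tau_t+\Delta/2$, the new cut alone retains probability at least $(1+L^{-C})\pi_{t+1}$. So (A.2) forces $m_t$ to exceed this value. The exceptional sets have total probability at most $Tp^{-10}$, which proves the first claim.

Let $H^0=\{|z|>\tau_{t+1}\}$. By the first claim, $P(H_{t+1}\triangle H^0)\le L^C(|w_t|+\xi_{t+1})\pi_{t+1}$. Apply (A.1) to the two set differences and use $E[zu;H^0]=0$. This gives

$$
\frac1{q_{t+1}}\sum_{j\in A_{t+1}}z_ju_j=\zeta_{t+1}-\frac{\lambda_{t+1}w_t}{1+|w_t|^2}+O\Big(L^C(n/q_{t+1})^{1/4}\big(|w_t|+\sqrt{n/q_{t+1}}\big)\Big).
$$

The matrix inverted in (2), divided by $q_{t+1}$, is $I+\lambda_{t+1}w_tw_t^T/(1+|w_t|^2)+O(p^{-c})$. This proves (A.5). The statements about $\zeta_t$ and $w_0$ follow directly from Lemma 1. ∎

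### B. Proof of Theorem 1(i)

Consider the protected run. Let $t_1$ be the first time with $q_{t_1}\le p/2$. Before this time $\lambda_t<0.9$, so Lemma 3 gives $|w_t|\le p^{-c}$ for $t\le t_1$. It also allows us to ignore all cuts before round $t_1-1$. For $t\ge t_1$, we have $0.6\le\tau_t\le C\sqrt L$ and $\lambda_t\asymp\tau_t^2$. Set

$$
\varepsilon=L^{-1/2-\delta/2},\qquad W=\ell^3\varepsilon,\qquad\varepsilon'=\varepsilon L^{-\delta/3}.
$$

The speed assumption gives

$$
\tau_t\ell W=o(1),\qquad \tau_t\ell W^2+\tau_t\ell^2f_t\le\varepsilon'. \tag{A.7}
$$

Define the convex boundary $g_t$, its epigraph $K_t$, and the nominal mass of $K_t$ by

$$
g_t(u)=\max_{t_1-1\le i<t}(m_i+w_i\cdot u),\qquad K_t=\{z>g_t(u)\},\qquad\bar\pi_t=\pi_t/2 .
$$

Let

$$
F_t=\min_wE[(z-w\cdot u)^2;K_t],\qquad V_t=E[z^2;K_t]-F_t,\qquad R_t=E[z^2;z>\tau_t]-F_t .
$$

We prove by induction that

$$
R_t\le\lambda_t\varepsilon^2\bar\pi_t,\qquad V_t\le W^2\bar\pi_t/2,\qquad |w_t|\le W. \tag{A.8}
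$$

At $t_1$, the quantities $R_t/\bar\pi_t$, $V_t/\bar\pi_t$ and $w_t$ are negligible, so (A.8) holds. Below we omit additive errors that are negligible after normalization by $\bar\pi_t$. This is harmless because every margin used is at least a fixed power of $1/L$.

*Step 1: estimates at a fixed time.* Suppose $|w_i|\le W$ for $i<t$, and drop the index $t$. Off a set of probability $p^{-10}$, all $|w_i\cdot u|$ are $o(1)$, so scores on $H$ have the sign of $z$. We may therefore replace $H$ by $K\cup(-K)$ in Lemma 1. In particular, $Eg=\tau+o(1)$.

Since $g$ is $W$-Lipschitz, $g-Eg$ is sub-Gaussian with scale $W$. Expand $\log\bar\Phi$ about $Eg$, using $-1\le(\log\bar\Phi)''\le0$. This gives $E\bar\Phi(g)=\bar\Phi(Eg)(1+O(\tau^2W^2))$, and hence

$$
Eg=\tau+O(\varepsilon'). \tag{A.9}
$$

The ratios $\bar\Phi(g)/\bar\Phi(\tau)$ and $g\phi(g)/(\tau\phi(\tau))$ have bounded moments of every fixed order. By Hölder's inequality, an event in $u$ of probability $\exp(-c\ell^2)$ thus contributes negligibly to all integrals below. We may restrict to $|g-\tau|\le\ell W$, where both ratios are $1+O(\tau\ell W)$. Gaussian integration by parts gives

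$$
E[uu^T;K]=\bar\pi\big(I+O(\tau\ell W)\big),\qquad E[zu;K]=-E[g\phi(g)\nabla g]=-\lambda\bar\pi\big(E\nabla g+O(\varepsilon')\big).
$$

Together with (A.3), these imply

$$
E\nabla g=-w/\lambda+O(\varepsilon'),\qquad V=(1+o(1))\bar\pi|w|^2. \tag{A.10}
$$

Since $K$ and $\{z>\tau\}$ have the same mass,

$$
R-V=E\int_\tau^{g(u)}(z^2-\tau^2)\phi(z)\,dz=(1+o(1))\lambda\bar\pi\,E(g-\tau)^2. \tag{A.11}
$$

*Step 2: one round.* Assume (A.8) through time $t$. Then Step 1 applies at both $t$ and $t+1$. The removed region $J=K_t\setminus K_{t+1}$ has mass $f_t\bar\pi_t$, and on it $0\le z-w_t\cdot u\le m_t\le\tau_t+o(1)$. Subtracting the normal equations gives

$$
E[uu^T;K_{t+1}](w_{t+1}-w_t)=-E[(z-w_t\cdot u)u;J].
$$

Truncating any unit projection of $u$ at $\ell$, we obtain

$$
|w_{t+1}-w_t|\le C\tau_t\ell f_t\le\varepsilon'. \tag{A.12}
$$

The decrease in $F$ is the squared score integrated over $J$, plus the improvement from refitting. The latter is $O(\bar\pi_t|w_{t+1}-w_t|^2)$. Therefore

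$$
F_t-F_{t+1}\le f_t\bar\pi_t\big(m_t^2+O(\tau_t\varepsilon')\big). \tag{A.13}
$$

Let $h(u)=g_{t+1}(u)-m_t-w_t\cdot u\ge0$ and $\gamma=Eh$. Since $\tau_{t+1}-\tau_t=O(f_t)$, (A.9) gives

$$
m_t=\tau_t-\gamma+O(\varepsilon'). \tag{A.14}
$$

By (A.10) and (A.12), $E[hu]=E\nabla h=-(1+1/\lambda_{t+1})w_t+O(\varepsilon')$. As $h\ge0$, truncation at $\ell$ gives $|E[hu]|\le\ell\gamma$. As $h$ is $2W$-Lipschitz, $\operatorname{Var}h=E[h(h-\gamma)]\le\gamma\ell W$. Consequently,

$$
|w_{t+1}|\le\ell\gamma+O(\varepsilon'),\qquad \{E(g_{t+1}-\tau_{t+1})^2\}^{1/2}\le\sqrt{\gamma\ell W}+\ell\gamma+O(\varepsilon'). \tag{A.15}
$$

*Step 3: control of $R$.* If $\gamma\le\varepsilon/\ell^5$, both bounds in (A.15) are $o(\varepsilon)$. Then (A.10) and (A.11) give the required bound on $R_{t+1}$. Otherwise, (A.13) and (A.14) give

$$
R_{t+1}-R_t\le f_t\bar\pi_t\big(m_t^2-\tau_t^2+O(\tau_t\varepsilon')\big)\le-f_t\bar\pi_t\tau_t\gamma/2\le-f_t\bar\pi_t\lambda_t\varepsilon^2 .
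$$

The bound follows because $\bar\pi_{t+1}=(1-f_t)\bar\pi_t$ and $\lambda_t$ increases.

*Step 4: control of $V$.* If $\gamma\le\ell^{3/2}\varepsilon$, then $|w_{t+1}|=o(W)$ by (A.15), and (A.10) bounds $V_{t+1}$. Otherwise we use the inequality of Paouris and Valettas [12]: for a convex, square-integrable function $g$ of a standard Gaussian vector,

$$
P\big(g<Eg-r\sqrt{\operatorname{Var}g}\big)\le\exp(-cr^2),\qquad r>1 .
$$

By (A.8) and (A.11), $\operatorname{Var}g_t\le4\varepsilon^2$. Hence $z>g_t(u)\ge\tau_t-3\ell\varepsilon$ on all but a negligible part of $J$. It follows that

$$
V_{t+1}-V_t\le f_t\bar\pi_t\big(m_t^2-(\tau_t-3\ell\varepsilon)^2+O(\tau_t\varepsilon')\big)\le-f_t\bar\pi_t\tau_t\gamma/2\le-f_t\bar\pi_tW^2 .
$$

This proves the bound on $V_{t+1}$, and (A.10) then gives $|w_{t+1}|\le W$.

Thus (A.8) holds throughout. Since $W=o(L^{-1/2})$, Lemma 2 completes the proof. ∎

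### C. Two lemmas on the unstable regime

We now consider the actual run. The first lemma shows that the amplified sampling error has a single direction and an essentially deterministic size.

For a schedule $q_t=\lceil Q(1-f)^{t-1}\rceil$, $t\ge1$, continued as long as $q_t\ge q$, put

$$
\Pi_t=\prod_{i=1}^t\lambda_i,\qquad Z=\sum_{t\ge0}(-1)^t\zeta_t/\Pi_t,\qquad\kappa^2=\mathbb E|Z|^2,\qquad e=Z/|Z| .
$$

Define deterministic scalars by $\omega_0=\kappa$ and $\omega_{t+1}=\Psi_{t+1}(\omega_t)$.

**Lemma 4.** *Suppose that, uniformly in $t\ge0$,*

$$
\sum_{i>t}\sqrt{q_{t+1}/q_i}\;\Pi_t/\Pi_i\le p^{o(1)},\qquad \kappa\ge p^{-o(1)}\sqrt{n/q_1}. \tag{A.16}
$$

*Then $\kappa=p^{o(1)}\sqrt{n/q_1}$. Suppose also that $\Pi_t\kappa\le fL^{-4/3}$ for all $t<t_0$, and that the run follows this schedule through time $t_0$. Then, w.h.p., for all $t\le t_0$,*

$$
|w_t-\omega_te|\le p^{-c},\qquad|\omega_t|=(1+o(1))\Pi_t\kappa .
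$$

*Proof.* Write $Z=\sum_{j\notin S}\psi(z_j)u_j$, where $\psi(z)=z\sum_t(-1)^t1_{\{|z|>\tau_t\}}/(q_t\Pi_t)$. Minkowski's inequality and (A.16) give $pE\psi^2=p^{o(1)}/q_1$ and $pE\psi^4\le p^{o(1)}/(qq_1^2)$. The first estimate gives the size of $\kappa$. Given the $z_j$, the vector $Z$ is isotropic Gaussian. Chebyshev's inequality therefore gives $|Z|=(1+O(p^{-c}))\kappa$ w.h.p.

Let $r_t=\sum_{i>t}(-1)^{i-t}\zeta_i\Pi_t/\Pi_i$ and $v_t=w_t+r_t$. Then

$$
|r_t|\le p^{o(1)}\sqrt{n/q_{t+1}},\qquad \zeta_{t+1}+r_{t+1}=-\lambda_{t+1}r_t,\qquad v_0=\kappa e+O(p^{-c}\kappa).
$$

Also $\Psi_{t+1}(w+r)=\Psi_{t+1}(w)-\lambda_{t+1}r+O(L^2(|w|+|r|)^2|r|)$. As long as Lemma 3 applies, (A.5) thus becomes

$$
v_{t+1}=\Psi_{t+1}(v_t)+O\big(p^{-c}(|v_t|+\sqrt{n/q_{t+1}})\big).
$$

The map $\Psi_{t+1}$ is $\lambda_{t+1}$-Lipschitz, and $\lambda_{t+1}\ge L^{-C}$. Subtract $\omega_{t+1}e$, divide by $\Pi_{t+1}$, and sum using (A.16). After decreasing $c$, we obtain $|v_t-\omega_te|\le p^{-c}\Pi_t\kappa$. This estimate also maintains the hypothesis of Lemma 3 for $t<t_0$. Finally, the denominators in (3) have product $1+O((L/f)\cdot Lf^2L^{-8/3})=1+o(1)$. ∎

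Given $y$, the direction $e$ is uniform and depends only on null columns. As in (A.4),

$$
e\cdot u_j=N_j'+O_{\mathbb P}(s^{-1/2}),\qquad j\in S, \tag{A.17}
$$

where the $N_j'$ are further independent standard normals.

From time $t_0$ we compare the run with a deterministic orbit in the plane of $z$ and $\mathsf u=e\cdot u$. Put $\tau=\tau_{t_0}$, assume $\tau\to\infty$, and let

$$
\tilde H_{t_0}=\Big\{|z-\omega_{t_0-1}\mathsf u|>\tau\sqrt{1+\omega_{t_0-1}^2}\Big\}.
$$

A *planar orbit* continues by

$$
\omega_t=\frac{E[z\mathsf u\mid\tilde H_t]}{E[\mathsf u^2\mid\tilde H_t]},\qquad\tilde H_{t+1}=\tilde H_t\cap\{|z-\omega_t\mathsf u|>\tilde m_t\},
$$

where the second identity may fail on a set of probability $p^{-5}$. By (3), the two definitions of $\omega_{t_0}$ agree.

**Lemma 5.** *In the setting of Lemma 4, consider a planar orbit of $o(L/\ell)$ rounds with $P(\tilde H_t)\ge L^{-C}\pi_{t_0}$. Suppose the run continues with $q_t=(1+O(p^{-c}))pP(\tilde H_t)$. Then, w.h.p., throughout these rounds,*

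$$
|w_t-\omega_te|+P(H_t\triangle\tilde H_t)/\pi_t\le p^{-c},\qquad |\omega_t|\le L^C,\qquad m_t\ge L^{-C}.
$$

*For all but $sp^{-c}$ indices $j\in S$, every score is within $p^{-c}$ of $z_j-\omega_te\cdot u_j$.*

*Proof.* Up to probability $p^{-4}$, each $\tilde H_t$ lies in $\{|z|>\tau-1/\tau\}$ and fills a fraction at least $L^{-C}$ of that set. Apart from this exceptional part, $\mathsf u$ has conditional density at most $L^C$. So does $z-w\cdot u$ for every $w$, as is seen by integrating in $z$ first. Hence $E[uu^T\mid\tilde H_t]\succeq L^{-C}I$ and $|\omega_t|\le L^C$.

Put $d_t=P(H_t\triangle\tilde H_t)/\pi_t+p^{-c}$. Lemmas 3 and 4 show that $d_{t_0}$ is polynomially small. For any event $B$, truncation gives $\|E[xx^T;B]\|\le CLP(B)+p^{-10}$. While $d_t$ remains negligible, (A.3) therefore implies $|w_t-\omega_te|\le L^Cd_t$.

By the density bound, $H_t\cap\{|z-w_t\cdot u|>\tilde m_t\}$ differs from $\tilde H_{t+1}$ by probability at most $L^Cd_t\pi_t$. Replacing $\tilde m_t$ by $m_t$ produces a nested set. The additional difference is thus a difference of masses, which is at most $L^Cd_t\pi_t$ by (A.2). Hence $d_{t+1}\le L^Cd_t$. Over $o(L/\ell)$ rounds, the total amplification is $p^{o(1)}$.

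The density bound and $f_t\ge L^{-C_0}$ give $m_t\ge L^{-C}$. The last claim follows from $\|X_S\|^2\le Cn$ and Markov's inequality, after decreasing $c$. ∎

We need one further observation about the first few rounds of a planar orbit. Suppose these rounds remove a fraction $f$, and $|\omega_i|\le c_1f/(\tau\ell)$ for $t_0-1\le i\le t$, with $c_1$ small. Then (A.6) holds for $|\mathsf u|\le\ell$, and the remaining values of $\mathsf u$ carry a negligible fraction of the mass. The proof of Lemma 3 shows that $\tilde H_{t+1}$ is given by the last cut alone, up to a negligible fraction. If $|\omega_t|\ge L^{-4}$, then (3) yields

$$
\omega_{t+1}=-(1+o(1))\lambda_{t+1}\omega_t. \tag{A.18}
$$

### D. Proof of Theorem 1(ii)

Set $f=L^{-1+\delta}/2$ and $\alpha=f/\ell^2$.

*Step 1: starting the oscillation.* Fix $b<b_1<b_2<1$ and use the schedule of Lemma 4 with $p^{b_1}\le Q\le p^{b_2}$. Then $\lambda_t\asymp L$ for $t\ge1$, and the term $t=1$ dominates $\psi$ on $|z|>\tau_1$. Hence (A.16) holds.

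Fix $\gamma$ strictly between $(b_1-a)/2$ and $(b_2-a)/2$, and put $t_0=\lfloor\gamma L/\ell\rfloor$. Then $\Pi_{t_0}\kappa=p^{\gamma+o(1)}\sqrt{n/Q}$. This is polynomially large at one endpoint of the range of $Q$ and polynomially small at the other. Its jumps, caused by rounding, are by factors $1+o(1)$. We can therefore choose $Q$ so that

$$
\Pi_{t_0}\kappa=(1+o(1))\alpha/\tau .
$$

Here $\tau\asymp\sqrt L$, so Lemma 4 applies. After one more round with fraction $f$, (A.18) gives $|\omega_{t_0+1}|=(1+o(1))\alpha\tau$.

Let $K^0$ be the intersection of the two upper half-planes defining this stage of the planar orbit. It contains $\{z\ge\tau+1/\tau,\ |\mathsf u|\le1\}$. In any subset of relative mass at least $L^{-3}$, all but a negligible fraction satisfies

$$
|z-\tau|\le\ell^2/\tau=o(\alpha\tau). \tag{A.19}
$$

*Step 2: sustaining it.* For convex $K\subset K^0$, define

$$
\nu^2=E[\mathsf u^2\mid K],\qquad\chi=E[z\mathsf u\mid K]/(\tau\nu),\qquad\omega=\tau\chi/\nu .
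$$

At $K^0$, we have $\nu=1+o(1)$ and $|\chi|=(1+o(1))\alpha$. Suppose $K$ has relative mass at least $L^{-2}$ and $|\chi|=(1+o(1))\alpha$. By reflection, take $\chi>0$.

Under $K$, the variable $\mathsf u$ is log-concave, and its mean is $o(\nu)$ by (A.19). The standard bounds for log-concave laws [14] give an absolute $c_0>0$ with

$$
P(\mathsf u\ge c_0\nu\mid K)\ge c_0,\qquad P(|\mathsf u|>r\nu\mid K)\le C\exp(-cr).
$$

Consider a cut $K'=K\cap\{z-\omega\mathsf u>m\}$ that removes a fraction $f'\le f$. The first bound and (A.19) force

$$
m\le\tau-0.9c_0\tau\chi. \tag{A.20}
$$

Apart from a negligible part, the removed points therefore satisfy $0.8c_0\nu\le\mathsf u\le\ell^2\nu$. Up to negligible errors, the new values obey

$$
\nu'/\nu=1+O(f\ell^4),\qquad\chi'=(1+o(1))(\chi-Df'),\qquad0.7c_0\le D\le2\ell^2 .
$$

At $f'=f$, we have $\chi'<-\alpha$. By continuity, some $f'\in[\alpha/(2\ell^2),f]$ gives $\chi'=-\alpha$. Choose that cut.

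Repeat until the relative mass falls below $L^{-2}$. This takes $O(\ell^5/f)=o(L/\ell)$ rounds. The slopes alternate in sign, and after the first of these rounds their magnitudes change by factors $1+O(f\ell^4)$.

By (A.20), no cut touches $\{z\ge\tau+1/\tau,\ |\mathsf u|\le c\min_t\nu_t\}$. This set has relative mass at least $c\min_t\nu_t$. Hence $\min_t\nu_t\le CL^{-2}$, and slopes of both signs reach magnitude

$$
c\tau\alpha L^2\ge L^{3/2}. \tag{A.21}
$$

*Step 3: transferring to the sample.* The sets $K\cup(-K)$ form a planar orbit. Indeed, it suffices to check that scores on $K$ are positive when $|z|,|\mathsf u|\le5\sqrt L$. In the first two rounds, $|\omega_t\mathsf u|=o(\tau)$ because $\alpha\sqrt L\to0$. In a later round, a point of $K$ has passed the cut two rounds earlier. That cut had threshold $(1-o(1))\tau$, by (A.19) and the log-concave tail bound, and slope $(1+o(1))\omega_t$. The current score is therefore positive as well.

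Let $q_t=\lceil pP(\tilde H_t)\rceil$ during these rounds. At their end, $q_t=Qp^{-o(1)}\gg q$. Complete the schedule with any removal fractions between $L^{-2}$ and $f$. The schedule is deterministic and has speed at most $L^{-1+\delta}$.

Lemma 5 applies. In each round of Step 2, all but a negligible fraction of the absolute scores on $H_t$ are $(1+o(1))\tau$. Thus $m_t\ge\tau/2$.

*Step 4: removing the true variables.* By (A.4), (A.17) and Lemma 5, w.h.p. all but $o(s)$ indices $j\in S$ have scores within $o(1)$ of their planar values and satisfy

$$
|z_j|\le2L^{3/2-3\delta/2},\qquad1/\ell\le|e\cdot u_j|\le\ell .
$$

Fix such an index. Changing the sign of $x_j$ does not affect its absolute score, so take $z_j\ge0$. If $z_j\le\tau/4$, the variable is removed no later than the first round of Step 2.

Otherwise, consider the rounds in which $\omega_te\cdot u_j>0$. This product starts at $o(\tau)$ and, by (A.21), eventually exceeds $z_j$. Near the crossing, consecutive values have ratio $1+O(f\ell^4)$. In the last such round before the crossing,

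$$
|z_j-\omega_te\cdot u_j|\le Cf\ell^4z_j=o(\tau)<m_t .
$$

The variable is removed then, if it has not been removed already. ∎

### E. Proof of Theorem 2

*Part (i).* The case $T\ge L^{2+\delta}$ follows from Theorem 1(i). If $T\le(1-\delta)T^*$, induction in (A.5) gives

$$
|w_t|\le L^C\sum_{i\le t}(CL)^{t-i}\sqrt{n/q_i}.
$$

Up to rounding, the summands form a geometric progression. Each is therefore at most a constant times $\max\{(CL)^T\sqrt{n/p},\sqrt{n/q}\}\le p^{-c}$. Lemma 2 applies.

*Part (ii).* Let $\theta=T^{-1}\log(p/q)$ and $f=1-\exp(-\theta)\asymp\min(1,L/T)$. Then $cL^{-1/3}\le\theta\le C\ell$ and $\lambda_t\asymp\theta t$.

We first check (A.16). Consecutive terms in its sum have ratio of order $\exp(\theta/2)/(\theta i)$. Since $T\ge T^*$ and $b>a$, we have $\exp(\theta/2)\le L^{1-c}$. The ratios are thus at most $L^C$, and are below $1/2$ once $i\ge L^{1-c'}$, for some $c'>0$. The sum is at most $p^{o(1)}$. Columns with $|z_j|\le\tau_1$ contribute only to $\zeta_0$, and they give $\kappa^2\ge L^{-C}n/p$. This proves (A.16).

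Let $t_0$ be the first time with $\Pi_t\kappa>L^{-3}$. Since $\log\Pi_t=t\log(\theta t)+O(t)$, we have $t_0\asymp L/\ell$. If $\theta\ge1$, then $t_0=(1+o(1))T^*$. If $\theta<1$, then $T\ge cL$. In either case $T-t_0\to\infty$, Lemma 4 applies, and

$$
\tau^2\asymp\theta L/\ell .
$$

We claim that the planar orbit with fraction $f$ reaches

$$
|\omega_t|\ge f\tau/\ell^3 \tag{A.22}
$$

within a bounded number of further rounds. By (A.18), a bounded number suffices to reach the first $t$ with $|\omega_t|>c_1f/(\tau\ell)$. Suppose (A.22) fails at this time, and take $\omega_t>0$ by reflection. Then $|\omega_{t-1}|\le Cf/(\tau\ell^3)$.

Restrict to $z>0$ and $|\mathsf u|\le\ell$, which loses a negligible fraction of that branch. All scores there are positive. After round $t$, the density of $\mathsf u$ is proportional to

$$
\phi(\mathsf u)\,(1-k(\mathsf u))\,\big(1+O(f/\ell^2)\big),\qquad k(\mathsf u)=\Big(1-\frac{\bar\Phi(\tilde m_t+\omega_t\mathsf u)}{\bar\Phi(\tau_t)}\Big)_+ .
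$$

The function $k$ is nondecreasing and is positive exactly on a half-line $\mathsf u>u_0$, where $k'\ge\tau\omega_t(1-k)$. Its mean $f'=Ek$ is at least $f/2$. Under the density proportional to $\phi(1-k)$, the mean of $\mathsf u$ is $-M$, where

$$
M=\frac{E[\mathsf uk]}{1-f'}=\frac{Ek'}{1-f'} .
$$

If this density gives mass at least $1/2$ to $\mathsf u>u_0$, then $M\ge\tau\omega_t/2\ge cf/\ell$. Otherwise $P(\mathsf u\le u_0)\ge(1-f')/2$, and monotonicity of $k$ gives

$$
M\ge\frac{f'\,E[\mathsf u\mid\mathsf u>u_0]}{1-f'}=\frac{f'\phi(u_0)}{(1-f')\bar\Phi(u_0)}\ge cf .
$$

The last step uses $\phi(u_0)\ge c\min\{\bar\Phi(u_0),1-\bar\Phi(u_0)\}$.

The surviving fraction is at least $L^{-C}$, so the conditional second moment of $\mathsf u$ is $O(\ell)$. The factor $1+O(f/\ell^2)$ therefore changes the mean by $o(f/\ell)$. Moreover, $|z-\tau_t|\le\ell^2/\tau$ outside a negligible fraction, and $f\tau^2\ge cL^{1/3}/\ell$. Hence $|E[z\mathsf u\mid\tilde H_{t+1}]|\ge cf\tau/\ell$ and $|\omega_{t+1}|\ge cf\tau/\ell^2$. This proves the claim.

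At the deterministic round satisfying (A.22), we have $\omega_t^2\ge cf^3L/\ell^7$. The assumption on $n$ gives $\mu^2/\omega_t^2=o(L)$. By (A.4) and (A.17), the planar scores of the true variables are, up to $O_{\mathbb P}(L^C/\sqrt s)$, conditionally independent normals with means $\pm\hat\mu$ and variance $1+\omega_t^2$. For any fixed $C'$, each falls in $[-L^{-C'},L^{-C'}]$ with probability at least $p^{-o(1)}$. Thus w.h.p. at least $sp^{-o(1)}$ of them do so. By Lemma 5, taking $C'$ large, all but $sp^{-c}$ of these variables are removed by the end of that round. ∎

### F. Proof of Theorem 3

Consider the protected run. Gradient steps and squeezing both preserve the form $\beta=X_A^Tv$. Let $v_t$ be the vector used in cut $t$, and define its tilt by $v_t\propto(1,-w_t)$. With $M_t=X_{A_t}X_{A_t}^T$ and $v_{-1}=0$, (4) reads

$$
(\rho_t+\eta_t)v_t=(\rho_t+\eta_t)B^{k_t}v_{t-1}+Gy,\qquad B=\frac{\rho_tI-M_t}{\rho_t+\eta_t},\quad G=\sum_{i<k_t}B^i .
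$$

Either hypothesis gives $0\preceq B\preceq I\preceq G\preceq2I$. Since $\rho_i\ge q_i/2$ w.h.p., it follows that $q_t|v_{t-1}|\le4T|y|$.

Suppose all earlier tilts are polynomially small, and put $\hat v=v_{t-1}/|v_{t-1}|$. By Lemma 3 and (A.2), $M_t$ is within $p^{-c}q_t$ of a matrix $M^0\preceq M_t$ that is a positive multiple of $I+\lambda_t\hat v\hat v^T$. Here $c$ does not depend on the size of the earlier tilts. Under either hypothesis, $B^{k_t}$ and $G$ are $O(1)$-Lipschitz in $B$. Replacing $M_t$ by $M^0$ thus changes $(\rho_t+\eta_t)v_t$ by at most $CTp^{-c}|y|$.

Let $\vartheta$ be the angle between $\hat v$ and $y$. After the replacement, the component of $(\rho_t+\eta_t)v_t$ along $\hat v$ is at least $|y|\cos\vartheta$. Its orthogonal component is that of $y$ multiplied by a number in $[1,2]$. The vector therefore turns from $\hat v$ toward $y$ by at most $\arctan(2\tan\vartheta)\le2\vartheta$, and its new angle to $y$ is at most $\vartheta$.

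The actual angle thus increases by at most $CTp^{-c}$ per round. It is initially $O(p^{-c})$, because $M_0=p(I+O(\xi_0))$. Hence $\max_t|w_t|\le CT^2p^{-c}$, and Lemma 2 completes the proof. ∎
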